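# Exact sampling from discrete random probability measures near the information-theoretic memory limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a program must remember in order to keep sampling, exactly and indefinitely, from a discrete random probability measure (RPM). Memory is the entropy of the state carried from one sample to the next; running time and scratch space are not charged. For the sequence of cluster labels, memory is at least the mutual information between the labels generated so far and the weights. We show that, for every discrete RPM, one exact sampler attains this bound at all sample sizes, up to an expected overhead of $O(\log\log(N+16))$ for each atom seen $N$ times. The order of this overhead cannot be improved for any Dirichlet or Pitman–Yor process. For the Dirichlet process with concentration $\theta$, the optimal memory is asymptotic to $\frac\theta4\log^2n$, half that of the Chinese Restaurant Process. For univariate Gaussian mixtures with known common variance and bounded means, the atoms need not be stored at all: under every prior, memory $(\frac14+o(1))\log^2n/\log\log n$ suffices. This is optimal for Dirichlet, Pitman–Yor and normalized inverse Gaussian priors whose base measure has a bounded density.

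Probabilistic programming systems represent an infinite random measure by generating its parts on demand and memoizing them [11]. Bloem-Reddy et al. [3] asked how to do this under probabilistic constraints on memory and computation. They showed that the number of instantiated atoms is minimal precisely for the size-biased representation, which they called the *laziest initialization*. Counting atoms leaves the underlying question open, however. A single weight holds infinitely many bits, and a program is free to store something other than atoms.

This paper studies the memory of arbitrary exact samplers and makes three contributions. First, we construct, for every discrete RPM, a sampler of the cluster labels whose memory exceeds the mutual information by a doubly logarithmic amount per atom. Second, we prove that an overhead of this order is unavoidable for the Dirichlet Process (DP) and the Pitman–Yor Process (PYP). Third, we treat Gaussian location mixtures with bounded means. Under a PYP prior with discount $\alpha>0$, the laziest initialization stores order $n^\alpha$ atoms for these models, whereas fewer than $\log^2n$ bits suffice on average for large $n$.

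## 1 Exact samplers and their memory

An *exact sampler* for a random sequence $\mathbf Z=(Z_1,Z_2,\dots)$ has states $S_0,S_1,\dots$ in a countable set. It draws $(Z_n,S_n)$ from a distribution depending only on $n$ and $S_{n-1}$, and its outputs have the law of $\mathbf Z$. Fresh randomness is free, but any seed or memoized value that is reused belongs to the state.

The *memory* at time $n$ is the entropy $H(S_n)$. Logarithms are natural, so $H(S_n)/\log2$ is within one bit of the least expected length of a prefix code for the state. We write $\mathbf Z_n=(Z_1,\dots,Z_n)$.

Let $\mathbf V=(V_j)_{j\ge1}$ be random variables in $[0,1]$ with an arbitrary joint law $\mu$, such that the weights $P_j=V_j\prod_{i<j}(1-V_i)$ sum to one. Any random discrete distribution can be written this way. We consider the labels produced by the two programs compared in [3].

**Recursive coin-flipping.** Flip a $V_1$-coin, a $V_2$-coin, and so on, and let $Z_n$ be the index of the first heads. Given $\mathbf V$, the labels are i.i.d. with probabilities $(P_j)$.

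**The laziest program.** Proceed in the same way, except that the first time index $j$ is reached, it is returned without a flip. If $(P_j)$ lists the weights of an RPM in size-biased order, then $\mathbf Z$ has the law of a sample from that RPM with atoms numbered in order of appearance [20, Ch. 3].

In this section we count only the memory needed for the labels. Atom locations form a separate table indexed by the labels. In Section 2 the count includes the locations.

### 1.1 Memory and mutual information

Let $L_n$ be the largest label in $\mathbf Z_n$, and let $N_j$ be the number of occurrences of $j$. In the notation of [3], $L_n=M_n$ for recursive coin-flipping and $L_n=K_n$ for the laziest program. Define

$$I_n=I(\mathbf Z_n;\mathbf V),\qquad \Lambda_n=\mathbb E\sum_{j\le L_n}\log\log(N_j+16).$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for either program and every law of $\mathbf V$. Every exact sampler of $\mathbf Z$ has $H(S_n)\ge I_n$ for all $n$, and there is an exact sampler with*

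$$H(S_n)\le I_n+C\Lambda_n\qquad\text{for all }n.$$

The lower bound is the data processing inequality. The upper bound (see Appendix A) rests on a new way to flip a coin whose bias $p$ is only partly stored.

Here is the idea. Suppose $p$ is known to lie in an interval $[l,r]$ of width $\delta$, centered at $\frac12$. A flip is a decided head with probability $l$, a decided tail with probability $1-r$, an undecided head with probability $p-l$, and an undecided tail with probability $r-p$. Undecided flips carry information about $p$, and counting them cancels the saving from a wide interval.

Now match heads with later tails, like brackets. The total probability that exactly one member of a matched pair is undecided does not depend on $p$, so such a pair can be forgotten once it closes. Only about $\sqrt m$ of $m$ flips are unmatched at any time. This allows $\delta$ to be nearly $m^{-1/2}$, the precision to which the flips determine $p$.

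Appendix A turns this idea into a *coin machine* with a countable state $s$, whose entire history has likelihood proportional to an explicit function $G_p(s)$. The sampler uses one machine per coin.

**Algorithm 1** Exact sampling with near-minimal memory

```
L = 0                                         ▷ The state is (s_1, ..., s_L).
for n = 1, 2, ... do
    draw V from the law ∝ μ(dV) ∏_{j≤L} G_{V_j}(s_j)
    run the program once, taking each flip    ▷ Updates L and the s_j.
        of coin j from machine j with bias V_j
    output Z_n and discard V                  ▷ No real number is retained.
end for
```

When the $V_j$ are independent, only those used in the current step need to be drawn, each from a one-dimensional distribution. This is the case for the PYP, where $V_j\sim\text{Beta}(1-\alpha,\theta+j\alpha)$, and $\alpha=0$ gives the DP. For this family the overhead in Theorem 1 has the right order. (The proof is in Appendix B.)

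**Theorem 2.** *Let $\mathbf Z$ come from the laziest program for the PYP with $0\le\alpha<1$ and $\theta>-\alpha$. Below, $c>0$, the implied constants and the threshold for large $n$ depend only on $(\alpha,\theta)$.*

*(i) If $\alpha=0$, then $I_n=\frac\theta4\log^2n+O(\log n)$ and $\Lambda_n=O(\log n\log\log n)$, while the counts $(N_1,\dots,N_{K_n})$ have entropy $\frac\theta2\log^2n+O(\log n)$. For large $n$, every exact sampler satisfies*

$$\max_{n\le t\le2n}\big(H(S_t)-I_t\big)\ge c\log n\log\log n.$$

*(ii) If $\alpha>0$, then $I_n$, $\Lambda_n$ and the entropy of the counts are $O(n^\alpha)$. For large $n$, every exact sampler satisfies $H(S_n)-I_n\ge cn^\alpha$.*

The Chinese Restaurant Process (CRP) stores the counts. It therefore uses asymptotically twice the optimal memory for the DP. For $\alpha>0$ it is optimal up to a constant factor, and no sampler attains $I_n$ to first order.

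It matters that memory is measured on average. For a coin whose bias has a non-atomic prior, the $n+1$ posteriors after $n$ flips are linearly independent, and each is a mixture of the laws of the bias given $S_n$. Hence every exact sampler has at least $n+1$ possible states, as many as the urn.

### 1.2 Related work

**Lazy representations.** Freer and Roy [10] showed that a computable exchangeable sequence of reals has a computable de Finetti measure. The standard way to flip a lazily generated real number [9] stores $\log_2m+O(1)$ digits on average after $m$ flips. Our machine starts with this method and then tracks time approximately, in the manner of a Morris counter [19]. Matching heads with tails is a classical device in other problems (see [13]). We are not aware of its earlier use to cancel dependence on a parameter.

**Memory and information.** The quantity $I_n$ is a form of predictive information [2, 5]. It is well known to bound the state entropy of a generator from below, and the bound is generally not attained [21]. For a single cut between past and future, the relevant quantities are Wyner's common information [23] and its exact version [16]. Li and El Gamal [17] showed that the latter is within a constant of the mutual information for log-concave pairs of real variables. A sampler must serve all cuts with one Markov chain.

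Hayashi and Tan [12] compressed a sample from a regular $d$-parameter family to $\frac d2\log n$ nats, to first order, but with approximate reconstruction and at a fixed sample size. Recent work on exact sampling in small space concerns the tradeoff with random bits consumed [7, 8] and generation under conservation constraints [24].

**Lower bounds.** The proof of Theorem 2(i) follows an idea of Braverman, Garg and Woodruff [4]: tracking a sum costs information at every time scale. Their algorithms read a stream, whereas a sampler's state may anticipate its outputs, so we prove a two-sided version. The proof of Theorem 2(ii) uses the standard tensorization argument for Wyner's common information.

## 2 Exact sampling from Gaussian RPM mixture models

Consider a Gaussian mixture with a known common variance, scaled to one:

$$Y_i\mid X_i\sim\mathcal N(X_i,1),\qquad X_i\mid\mathbf P\sim\mathbf P.$$

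Only $\mathbf Y$ is output, and all persistent information, including any about atom locations, is charged. Write $d_n=\log n/\log\log n$.

**Theorem 3.** *Let $\mathbf P$ be any RPM on a fixed interval $[-R,R]$. Every exact sampler of $\mathbf Y$ has $H(S_n)\ge I(\mathbf Y_n;\mathbf P)$, and there is one with*

$$H(S_n)\le I(\mathbf Y_n;\mathbf P)+O_R(d_n^2).$$

*Moreover,*

$$I(\mathbf Y_n;\mathbf P)\le\Big(\frac14+o(1)\Big)\frac{\log^2n}{\log\log n}.\tag{1}$$

*Equality holds in (1) if $\mathbf P=\sum_jP_j\delta_{\Omega_j}$, where the $\Omega_j$ are i.i.d. with a bounded density and independent of the weights, and the ranked weights satisfy $\log(1/P_j)=o(j\log j)$ almost surely.*

The proof is in Appendix C. The condition on the weights holds for the DP, where $\log(1/P_j)=O(j)$. It also holds for the PYP with $\alpha>0$ and the normalized inverse Gaussian process [18], whose ranked weights decay like $j^{-1/\alpha}$ and $j^{-2}$ [20, Chs. 3–4]. These priors instantiate very different numbers of atoms, yet their mixture models need the same memory to first order.

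**Related work.** Comparing Gaussian mixtures through their moments, and estimating moments by Hermite polynomials, are established techniques [22]; see [14] for the role of metric entropy. Appendix C uses these techniques to evaluate the information. The new part is an exact sequential sampler that attains it.

**Future directions.** The transitions of the coin machine are explicit, but we do not bound the running time of Algorithm 1. The constants in the overheads of Theorem 2 remain open, as do analogues of Theorem 3 for unbounded means and other kernels.

## References

[1] R. Arratia, A. D. Barbour and S. Tavaré. *Logarithmic Combinatorial Structures: a Probabilistic Approach*. EMS, 2003.

[2] W. Bialek, I. Nemenman and N. Tishby. Predictability, complexity, and learning. *Neural Computation*, 13, 2001.

[3] B. Bloem-Reddy, E. Mathieu, A. Foster, T. Rainforth, Y. W. Teh, H. Ge, M. Lomelí and Z. Ghahramani. Sampling and inference for discrete random probability measures in probabilistic programs. 2017.

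[4] M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[5] J. P. Crutchfield and S. Marzen. Signatures of infinity: nonergodicity and resource scaling in prediction, complexity, and learning. arXiv:1504.00386, 2015.

[6] P. Donnelly and S. Tavaré. The ages of alleles and a coalescent. *Advances in Applied Probability*, 18, 1986.

[7] T. L. Draper, D. G. Harris and F. A. Saad. Online random sampling with real probabilities. arXiv:2607.13828, 2026.

[8] T. L. Draper and F. A. Saad. Space-entropy lower bounds for random sampling. arXiv:2607.14503, 2026.

[9] P. Flajolet, M. Pelletier and M. Soria. On Buffon machines and numbers. In *SODA*, 2011.

[10] C. E. Freer and D. M. Roy. Computable de Finetti measures. *Annals of Pure and Applied Logic*, 163, 2012.

[11] N. Goodman, V. Mansinghka, D. M. Roy, K. Bonawitz and J. B. Tenenbaum. Church: a language for generative models. In *UAI*, 2008.

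[12] M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. arXiv:1612.02542, 2016.

[13] A. E. Holroyd and Y. Peres. Extra heads and invariant allocations. *Annals of Probability*, 33, 2005.

[14] Z. Jia, Y. Polyanskiy and Y. Wu. Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308, 2023.

[15] R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 27, 1981.

[16] G. R. Kumar, C. T. Li and A. El Gamal. Exact common information. In *ISIT*, 2014.

[17] C. T. Li and A. El Gamal. Distributed simulation of continuous random variables. *IEEE Transactions on Information Theory*, 63, 2017.

[18] A. Lijoi, R. H. Mena and I. Prünster. Hierarchical mixture modeling with normalized inverse-Gaussian priors. *Journal of the American Statistical Association*, 100, 2005.

[19] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM*, 21, 1978.

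[20] J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

[21] J. Ruebeck, R. G. James, J. R. Mahoney and J. P. Crutchfield. Prediction and generation of binary Markov processes: can a finite-state fox catch a Markov mouse? arXiv:1708.00113, 2017.

[22] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48, 2020.

[23] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

[24] Z. Zhang and A. Alanwar. The cost of conservation: coordination-memory laws for exact-support generation. arXiv:2609.26126, 2026.

## A The coin machine and the proof of Theorem 1

All constants in this appendix are absolute. We repeatedly use that an integer $z$ has a prefix code of length $O(\log(|z|+2))$, and that entropy is bounded by expected code length.

**Proposition 1.** *There is a family of Markov chains indexed by $p\in[0,1]$, with a common countable state space and initial state, which emit one flip per step and have the following properties.*

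*(i) The flips are i.i.d. Bernoulli$(p)$.*

*(ii) A finite path of states and flips ending in state $s$ has probability $F(\mathrm{path})\,G_p(s)$, where $F$ does not depend on $p$ and $G_p=1$ at the initial state.*

*(iii) The state $s$ after $m$ flips has a part $A$, called its skeleton, such that $s$ is determined by $(A,p)$. There is a prefix code for $A$ depending only on $\lfloor\log_2(m+1)\rfloor$. There is a prefix code for $s$ depending only on $A$, $m$ and the number $N$ of heads. For all $p$ and $m$, both have expected length $O(\log\log(mp+16))$.*

*Proof.* Write $p$ in binary, using terminating expansions where possible and $1=0.111\dots$. Let $e$ be the length of the initial run of equal digits, so $e=\infty$ only for $p\in\{0,1\}$. If $e<\infty$, put, for $k\ge0$,

$$c_k=k+1+3\lceil\log_2(k+1)\rceil,\qquad\delta_k=2^{-e-c_k},\qquad\varepsilon_k=2^{-e}4^{-k}.$$

Let $[l_k,r_k]$ be the dyadic interval of width $\delta_k$ specified by the first $e+c_k$ digits of $p$.

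The machine works in epochs $k=0,1,\dots$. Its state consists of the digits read so far, the index $k$, counters $(a_i,b_i)_{i\le k}$ which start at zero, and, when $k\ge1$, a stack.

**Epoch 0.** For each flip, draw $T$ with $\mathbb P[T=t]=2^{-t}$ for $t\ge1$, and read the first $\min(T,e+1)$ digits. If $T\le e+1$, output digit $T$, with 1 meaning heads. Otherwise, with probability $(p-l_0)/\delta_0$ output heads and set $a_0=1$; with the remaining probability output tails and set $b_0=1$.

Since $\mathbb P[T>e+1]=\delta_0$, the last two events have probabilities $p-l_0$ and $r_0-p$, and heads has probability $p$. The epoch ends after the first flip with $T\ge e+1$, so its length is geometric with parameter $\varepsilon_0$. If $e=\infty$, it never ends.

**Epoch $k\ge1$.** Read the first $e+c_k$ digits. Dropping the index $k$, set

$$w=\min(l,1-r),\qquad u=w+(p-l),\qquad v=w+(r-p).$$

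Then $2^{-e-1}\le w\le u,v\le2^{-e}$, $\ |u-v|\le\delta$, and $u+v=2w+\delta\le1$.

The epoch will emit a word of i.i.d. letters $+,-,0$ with probabilities $u,v,1-u-v$. Its length $\tau$ is independent of the letters, with $\mathbb P[\tau=t]=\varepsilon(1-\varepsilon)^{t-1}$. The letter $+$ is output as heads, $-$ as tails, and $0$ as the first digit of $p$. If that digit is 0 then $u=p$, and otherwise $v=1-p$. Thus the flips are Bernoulli$(p)$.

We generate the word together with a stack $\sigma=(\sigma_1,\sigma_2,\dots)$, listed from the top, in which all but finitely many entries are the blank symbol $\circ$. A letter $+$ pushes a symbol and a letter $-$ pops one, with the following weights.

| Symbol | Push weight | Pop weight | Allowed initially | Allowed finally |
|---|---|---|---|---|
| $\circ$ | $w$ | $w$ | yes | yes |
| $\mathsf s$ | $w\delta$ | $1$ | no | no |
| $\mathsf k$ | $p-l$ | $r-p$ | no | yes |
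| $\mathsf i$ | never pushed | $r-p$ | yes | no |

The letter $0$ leaves the stack unchanged and has weight $1-u-v$. A *run* is an allowed initial stack followed by $\tau\ge1$ moves ending in an allowed final stack. Its weight is $\varepsilon(1-\varepsilon)^{\tau-1}$ times the product of its move weights.

Fix a word, and match its letters with $+$ as an opening bracket and $-$ as a closing bracket. Initial entries that are never popped must be blank. A run with this word is therefore a free choice of one symbol for each matched pair and each unmatched $+$ or $-$. The weights of the choices sum to

$$\begin{aligned}
w^2+w\delta+(p-l)(r-p)&=uv&&\text{for a matched pair }(\circ,\mathsf s,\mathsf k),\\
w+(p-l)&=u&&\text{for an unmatched }+\ (\circ,\mathsf k),\\
w+(r-p)&=v&&\text{for an unmatched }-\ (\circ,\mathsf i).
\end{aligned}\tag{2}$$

Hence the weights form a probability distribution on runs, under which the word has the required law.

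Let $h(\sigma)=h_{p,k}(\sigma)$ be the total weight of all sequences of $t\ge1$ moves from $\sigma$ to an allowed final stack, each with the factor $\varepsilon(1-\varepsilon)^{t-1}$. The machine draws an allowed initial stack $\sigma$ with probability $h(\sigma)$. For each move $\sigma\to\sigma'$ of weight $\omega$:

- it makes the move and continues with probability $(1-\varepsilon)\omega h(\sigma')/h(\sigma)$;
- if $\sigma'$ is allowed finally, it makes the move and ends the epoch with probability $\varepsilon\omega/h(\sigma)$.

These probabilities telescope to the weight of the run. The counter $a_k$ counts pushes of $\mathsf k$, and $b_k$ counts pops of $\mathsf k$ or $\mathsf i$. When an epoch ends, its stack is discarded and the next epoch is initialized at once. This proves (i).

The numbers $w,\delta,\varepsilon,u+v$ depend only on the stored digits. The same telescoping therefore gives (ii), with $h_{p,0}=1$ and

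$$G_p(s)=\mathbf 1\{p\text{ has the stored digits}\}\;h_{p,k}(\sigma)\prod_{i\le k}(p-l_i)^{a_i}(r_i-p)^{b_i}.$$

**Coding the skeleton.** In epoch 0 let $A=s$. Afterwards, let $A$ consist of the first digit, $e$, $k$, the counters and the stack. Assume $m\ge1$, and put $\nu=m2^{-e}\le2mp$.

While epoch 0 lasts, the state is a string of $\max_{t\le m}T_t$ equal digits. Since $\mathbb E|\max_{t\le m}T_t-\log_2m|=O(1)$, this case contributes $O(1)$ bits.

Epoch $i$ has length at most $m$ with probability at most $m\varepsilon_i$. Thus the index $k$ after $m$ flips satisfies

$$\mathbb P[k>i]\le\nu4^{-i}.\tag{3}$$

By Jensen's inequality, $\mathbb E\log(k+2)=O(\log\log(\nu+16))$. We code $e$ by the integer $e-\lfloor\log_2(m+1)\rfloor=-\log_2\nu+O(1)$. This is needed with probability at most $\min(1,\nu)$, so its expected cost obeys the same bound.

For $i\ge1$, view the complete word of epoch $i$ as a walk with steps $\pm1,0$, and let $D_i$ be its maximum minus its minimum. A step has variance at most $2^{1-e}$ and mean at most $2^{-e-i}$ in absolute value. Also $\mathbb E\tau=2^e4^i$ and $\mathbb E\tau^2\le2(\mathbb E\tau)^2$. Doob's inequality gives

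$$\mathbb ED_i^2=O(4^i).\tag{4}$$

Put $\lambda_i=2^{-i}(i+1)^{-3}$, so that $\delta_i/w\le\lambda_i$. By (2), given the word, a pair or unmatched letter carries a non-blank symbol with probability at most $2\lambda_i$. A pair carries $\mathsf k$ with probability at most $\lambda_i^2$. There are at most $2D_i$ unmatched letters, and at most $4^i$ pairs on average. At the end of the epoch, therefore,

$$\mathbb E(a_i+b_i)\le4\lambda_i\mathbb ED_i+2\lambda_i^24^i=O((i+1)^{-3}).$$

Code the counters as a list with one item of $O(\log(i+2))$ bits for each unit of $a_i$ or $b_i$. Since $a_0+b_0\le1$, the expected length is $O(1)$.

For the stack, condition on the lengths and words of all epochs. A non-blank entry was either pushed in the current epoch or will be popped in it, so its depth is at most $D_k$. Each entry is non-blank with probability at most $2\lambda_k$. Listing the non-blank entries with their depths thus has expected cost

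$$O\Big(1+\sum_{i\ge1}\lambda_i\,\mathbb E[D_i\log(D_i+2)]\Big)=O\Big(1+\sum_{i\ge1}(i+1)^{-2}\Big)=O(1).$$

Here we used (4) and $\log(D+2)\le i+1+2^{-i}D$.

**Coding the remaining digits.** Given $A,m,N$ with $k\ge1$, code the integer $l_k/\delta_k-\lfloor N/(m\delta_k)\rfloor$. Its absolute value is at most $1+|p-N/m|/\delta_k$, and

$$\frac{|p-N/m|}{\delta_k}=\xi\cdot\frac{2^k}{\sqrt\nu}\cdot2^{c_k-k},\qquad\xi=2^e\sqrt\nu\,|p-N/m|.$$

We have $\mathbb E\xi^2=2^ep(1-p)\le1$. By (3), $\mathbb E[2^k\mathbf 1\{k\ge1\}]=O(\sqrt\nu)$. Finally, $c_k-k=O(\log(k+2))$. The inequality $\log(1+xyz)\le x+y+\log(1+z)$ for $x,y,z\ge0$ completes (iii). □

**A formula for $h$.** Let $\varrho\in(0,1)$ solve $\varrho=(1-\varepsilon)(v+(1-u-v)\varrho+u\varrho^2)$. A walk stopped with probability $\varepsilon$ before each step has minimum $-d$ with probability $(1-\varrho)\varrho^d$. Let $d_0$ be the depth of the deepest $\mathsf s$ or $\mathsf i$ in $\sigma$, or zero if there is none. Summing over the number of existing entries popped gives

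$$(1-\varepsilon)h(\sigma)+\varepsilon\mathbf 1\{d_0=0\}=(1-\varrho)\sum_{d\ge d_0}\prod_{i\le d}\frac{\varrho\,\mathrm{pop}(\sigma_i)}{v},$$

which is a finite sum of geometric series.

*Proof of Theorem 1.* The weights $P=(P_j)$ are the limiting label frequencies, so they are a function of $(Z_t)_{t>n}$. For any exact sampler, $\mathbf Z_n$ and $P$ are therefore independent given $S_n$. The labels depend on $\mathbf V$ only through $P$, so

$$H(S_n)\ge I(S_n;P)\ge I(\mathbf Z_n;P)=I_n.\tag{5}$$

For the upper bound, first draw $\mathbf V$ once and run the program with conditionally independent coin machines. By Proposition 1(i), the outputs have the right law. By Proposition 1(ii), the conditional law of $\mathbf V$ given the whole history is proportional to $\mu(d\mathbf V)\prod_{j\le L_n}G_{V_j}(s_j)$. By induction on $n$, Algorithm 1 produces the same joint law of outputs and states. It is thus exact, and we may bound its memory in the version that keeps $\mathbf V$.

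Let $m_j$ be the number of flips of coin $j$ by time $n$. Both $m_j$ and the number of heads are determined by $\mathbf Z_n$. In both programs, $m_j=m_{j+1}+N_j$ for $j<L_n$, and $m_{L_n}\le N_{L_n}$. The list $(\lfloor\log_2(m_j+1)\rfloor)_{j\le L_n}$ can therefore be coded backwards, by differences, in $O(\sum_{j\le L_n}\log\log(N_j+16))$ bits. Let $\mathbf A$ consist of this list and all the skeletons.

The event $\{j\le L_n\}$ and the number $m_j$ depend only on coins $1,\dots,j-1$. Given $\mathbf V$, they are independent of machine $j$. Proposition 1(iii) gives

$$H(\mathbf A)+H(S_n\mid\mathbf A,\mathbf Z_n)=O\Big(\Lambda_n+\mathbb E\sum_{j\le L_n}\log\log(m_jV_j+16)\Big)=O(\Lambda_n).$$

For the last step, $N_j$ is at least the number of heads, which is conditionally Binomial$(m_j,V_j)$. By Chebyshev's inequality, this number is at least $m_jV_j/2$ with probability at least $\frac12$ whenever $m_jV_j\ge8$.

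Finally, $S_n$ is a function of $(\mathbf A,\mathbf V)$, so $I(S_n;\mathbf Z_n\mid\mathbf A)\le I(\mathbf V,\mathbf A;\mathbf Z_n)\le I_n+H(\mathbf A)$. Hence

$$H(S_n)\le H(\mathbf A)+I(S_n;\mathbf Z_n\mid\mathbf A)+H(S_n\mid\mathbf A,\mathbf Z_n)\le I_n+O(\Lambda_n).\qquad\square$$

## B Analysis of the Dirichlet and Pitman–Yor processes

The following lemma says that a chain whose final state knows the fluctuations of its i.i.d. outputs must have large entropy along the way. For a random vector, write $\|W\|^2=\mathbb E|W|^2$.

**Lemma 1.** *Let $U_0,\dots,U_T$ be countably valued and let $\xi_1,\dots,\xi_T\in\{0,\dots,k\}$, with joint probabilities of the form $\prod_tf_t(u_{t-1},x_t,u_t)$. Suppose that $k\le T^{1/8}$ and that the $\xi_t$ are i.i.d. with law $p$, where $p_j\ge T^{-1/4}$ for $1\le j\le k$. For an interval $B$ of times, put*

$$W_B=\Big(\sum_{t\in B}\frac{\mathbf 1\{\xi_t=j\}-p_j}{\sqrt{p_j}}\Big)_{j=1}^k,\qquad\eta=\frac1T\big\|\mathbb E[W_{(0,T]}\mid U_T]\big\|^2.$$

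*There are absolute constants $c>0$ and $T_0$ such that, for $T\ge T_0$,*

$$\frac1T\sum_{t=0}^TH(U_t)\ge c(\eta-1)\log T.$$

*Proof.* Assume the entropies are finite. For $B=(a,b]$, let $v(B)=\|\mathbb E[W_B\mid U_a,U_b]\|$, so that $v(B)^2\le k|B|$.

**Step 1: endpoints explain variance at every scale.** Partition $(0,T]$ into intervals $B$, and let $\mathcal G$ be generated by the states at their endpoints. Given $\mathcal G$, the $W_B$ are independent, and the law of each depends only on its own two endpoints. Thus, with $W=W_{(0,T]}$,

$$\|W-\mathbb E[W\mid\mathcal G]\|^2=\sum_B\big(\|W_B\|^2-v(B)^2\big).$$

The $W_B$ are also unconditionally independent and centered, so $\|W\|^2=\sum_B\|W_B\|^2$. Subtracting gives $\sum_Bv(B)^2=\|\mathbb E[W\mid\mathcal G]\|^2\ge\eta T$.

Use intervals of length $M$, with at most two shorter end pieces, and average over the $M$ offsets:

$$\eta\le\frac{2kM}T+\frac1{MT}\sum_{a=0}^{T-M}v((a,a+M])^2.\tag{6}$$

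**Step 2: explained variance requires information.** Call $m=2^im_0$ a *scale*, where $m_0=\lceil T^{1/2}\rceil$ and $i\ge0$. For $B=(a,a+m]$ with $m\le a\le T-2m$, define

$$A(a,m)=I(\xi_B;U_{a-m},U_{a+2m}),\qquad\bar A(m)=\frac1T\sum_aA(a,m).$$

Let $Q$ be the conditional mean of the empirical distribution of $\xi_B$ given these two states. By independence of the $\xi_t$, convexity of relative entropy, and its Hellinger lower bound,

$$A(a,m)\ge m\,\mathbb E\,\mathrm{KL}(Q\|p)\ge m\,\mathbb E\sum_{j=1}^k\frac{(Q_j-p_j)^2}{9p_j}\mathbf 1\{Q_j\le4p_j\}.$$

Jensen's inequality gives $\mathbb Ee^{mQ_j}\le e^{(e-1)mp_j}$, so $\mathbb P[Q_j>4p_j]\le e^{-2T^{1/4}}$. Hence, for large $T$ and any $s\le a-m$ and $t\ge a+2m$,

$$\|\mathbb E[W_B\mid U_s,U_t]\|^2\le m^2\,\mathbb E\sum_{j=1}^k\frac{(Q_j-p_j)^2}{p_j}\le9mA(a,m)+1.\tag{7}$$

The first inequality holds because $\xi_B$ is independent of $(U_s,U_t)$ given $(U_{a-m},U_{a+2m})$.

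**Step 3: summing over scales.** Let $M\in[T^{2/3},T^{3/4}]$ be a scale. Cut each half of $(a,a+M]$, starting from its outer end, into pieces of lengths $m_0,m_0,2m_0,\dots,M/4$. Every piece except the two outermost is at least its own length away from both ends, so (7) applies to it. The triangle inequality gives

$$\Big(\frac1T\sum_av((a,a+M])^2\Big)^{1/2}\le2\sqrt{km_0}+2\sum_{m<M}\big(9m\bar A(m)+1\big)^{1/2},$$

where the last sum is over scales. Both $kM/T$ and $km_0/M$ tend to zero, so (6) yields

$$\sqrt\eta\le o(1)+6\sum_{m<M}\sqrt{m/M}\,\bar A(m)^{1/2}.$$

By Cauchy–Schwarz, $\eta-1\le C\sum_{m<M}\sqrt{m/M}\,\bar A(m)$. There are order $\log T$ choices of $M$, and summing over them gives

$$(\eta-1)\log T\le C'\sum_m\bar A(m).\tag{8}$$

**Step 4: information requires entropy.** With $B=(a,a+m]$, write

$$A(a,m)=I(\xi_B;U_{a-m})+I(\xi_B;U_{a+2m}\mid U_{a-m}).$$

In the first term, fix $t=a-m$. The intervals $(t+m,t+2m]$ are disjoint for different scales, so their outputs are independent. These terms therefore sum over scales to at most $H(U_t)$.

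In the second term, fix $t=a+2m$. By the Markov property, this term is at most $H(U_t\mid U_{t-3m})-H(U_t\mid U_{t-m})$. The function $i\mapsto H(U_t\mid U_{t-i})$ is nondecreasing with values in $[0,H(U_t)]$, and the intervals $[m,3m]$ cover each point at most twice. These terms sum to at most $2H(U_t)$.

Thus $\sum_m\bar A(m)\le\frac3T\sum_tH(U_t)$, and (8) completes the proof. □

For both parts of Theorem 2, let $R_j=\sum_{i\ge j}N_i$, so that $m_j=R_j-1$ for $j\le K_n$. Let $\mathcal F_j$ be generated by $(N_i,V_i)_{i<j}$, and let $\iota_j(m)$ be the mutual information between $V_j$ and $m$ flips of its coin. The posterior of $\mathbf V$ is a product over coins, and $R_j$ is independent of coin $j$. Therefore

$$I_n=\mathbb E\sum_{j\le K_n}\iota_j(m_j)=\sum_jI(N_j;V_j\mid\mathcal F_j).\tag{9}$$

*Proof of Theorem 2(i).* Here $\iota_j$ does not depend on $j$, and $\iota_j(m)=\frac12\log(m+1)+O(1)$. The upper bound holds for every prior on a coin [15]. For the lower bound, $V_j$ has finite differential entropy and can be estimated with mean squared error at most $1/(4m)$, so the Gaussian maximum entropy bound applies.

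We use two standard facts about the DP [1, 6]. The set $\{R_j:j\le K_n\}$ contains $n$, and contains each $1\le r<n$ with probability $\theta/(\theta+r)$. The vector of counts has probability

$$\frac{\theta^{K_n}\,n!}{\theta(\theta+1)\cdots(\theta+n-1)}\prod_{j\le K_n}\frac1{R_j}.$$

The first fact gives $\mathbb EK_n=O(\log n)$ and $\mathbb E\sum_{j\le K_n}\log R_j=\frac\theta2\log^2n+O(\log n)$. The estimates of $I_n$, $\Lambda_n$ and the entropy of the counts follow.

Now take any exact sampler and let $\Delta=\max_{n\le t\le2n}(H(S_t)-I_t)$. Put $k=\lfloor\frac\theta8\log n\rfloor$, and suppose for a contradiction that $\Delta\le\frac k{20}\log\log n$. By (5) and the conditional independence behind it,

$$H(S_t\mid P)\le\Delta\quad(n\le t\le2n),\qquad I(S_{2n};P\mid\mathbf Z_{2n})=I(S_{2n};P)-I_{2n}\le\Delta.\tag{10}$$

We show that the first bound forces the state to locate $P$ more precisely than the second allows.

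From here on, $N_j$ denotes the count at time $2n$. Consider the events

$$E=\{K_n>k\},\quad F=\Big\{\min_{j\le k+1}P_j\ge n^{-1/4}\Big\},\quad F'=\{N_j\ge nP_j/2\text{ for all }j\le k+1\}.$$

With probability tending to one, $\prod_{j\le k}(1-V_j)\ge n^{-3/16}$, by the law of large numbers, and $\min_{j\le k+1}V_j\ge n^{-1/16}$. Hence $\mathbb P[F]\to1$. Given weights in $F$, the expected time to see $k+1$ labels is at most $(k+1)n^{1/4}$, so $\mathbb P[E]\to1$. Chebyshev's inequality for the samples in $(n,2n]$ then gives $\mathbb P[F']\to1$.

Let $b_j(S_{2n})$ be the conditional mean, given $S_{2n}$ and $E$, of the frequency of label $j$ in $(n,2n]$. Conditioning also on $P$ does not change it, because $\mathbf Z_{2n}$ and $P$ are independent given $S_{2n}$. Put

$$X=n\sum_{j\le k}\frac{(b_j(S_{2n})-P_j)^2}{P_j}.$$

Condition on $E$ and on a value of $P$ in $F$. This reweights the chain between times $n$ and $2n$ by a function of $S_n$ and a function of $S_{2n}$, so its law retains the product form. The variables $\xi_t=Z_{n+t}\mathbf 1\{Z_{n+t}\le k\}$ are now i.i.d. Lemma 1 applies with $T=n$, $U_t=S_{n+t}$ and $\eta=\mathbb E[X\mid P,E]$. Integrating over $E\cap F$ and using (10),

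$$2\Delta\ge c\big(\mathbb E[X\mathbf 1_{E\cap F}]-1\big)\log n.\tag{11}$$

Next let $\mathcal A=E\cap F\cap F'\cap\{X\le k/\sqrt{\log n}\}$. Let $\mathbb Q$ be the law under which $S_{2n}$ and $P$ are drawn independently from their conditional laws given $\mathbf Z_{2n}$. Given $\mathbf Z_{2n}$, on $E$, the vector $(P_1,\dots,P_k,1-\sum_{j\le k}P_j)$ is Dirichlet with parameters $(N_1,\dots,N_k,\theta+\sum_{j>k}N_j)$.

These parameters sum to $a=2n+\theta$. For large $n$, they are all at least 2 whenever $\mathcal A$ is possible. Stirling's bounds at the mode show that the density is then at most $e\,a^{k+1/2}\prod_{j\le k}N_j^{-1/2}$.

On $\mathcal A$, the vector $(P_j)_{j\le k}$ lies in the ellipsoid $\sum_jn^2(b_j-P_j)^2/N_j\le2k/\sqrt{\log n}$. Its volume is at most $(4\pi e/\sqrt{\log n})^{k/2}n^{-k}\prod_{j\le k}N_j^{1/2}$. Since $\log a=O(k)$,

$$\mathbb Q[\mathcal A]\le\exp\Big(-\frac k4\log\log n+O(k)\Big).$$

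The second bound in (10) says that $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\Delta$. By data processing, for large $n$,

$$\mathbb P[\mathcal A]\le\frac{\Delta+\log2}{\log(1/\mathbb Q[\mathcal A])}\le\frac14.$$

Therefore $\mathbb E[X\mathbf 1_{E\cap F}]\ge k/(2\sqrt{\log n})$. Now (11) gives $\Delta\ge c'k\sqrt{\log n}$, a contradiction for large $n$. □

*Proof of Theorem 2(ii).* Put $\gamma=\alpha/2$. Given $V_1$, the variable $N_1-1$ is Binomial$(n-1,V_1)$, so $\mathbb E[1/N_1\mid V_1]\le\min(1,1/(nV_1))$. Exchangeability of the partition and Jensen's inequality give

$$\mathbb E\sum_{j\le K_n}N_j^\gamma=n\,\mathbb EN_1^{\gamma-1}\le n\,\mathbb E\min\big(1,(nV_1)^{\gamma-1}\big)=O(n^\alpha),$$

because $V_1$ has density $O(v^{-\alpha})$ near zero. Up to constants, this bounds $\Lambda_n$ and the expected code length of the counts. The counts are sufficient for $\mathbf V$, so it also bounds $I_n$.

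For the lower bound, note that $\mathbf V$ is a function of $P$. For any exact sampler, the counts are thus independent of $\mathbf V$ given $S=S_n$. In particular, $N_j$ and $V_j$ are independent given $S$ and $\mathcal F_j$. Under the conditional law given $\mathcal F_j$, the chain rule yields

$$I(S;N_j,V_j)=I(N_j;V_j)+\Delta_j,\qquad\Delta_j=I(S;N_j\mid V_j)+I(S;V_j\mid N_j).$$

Since $H(S)\ge\sum_jI(S;N_j,V_j\mid\mathcal F_j)$, equation (9) gives

$$H(S_n)-I_n\ge\sum_j\mathbb E\Delta_j.\tag{12}$$

Fix $C>1$. We claim that $\Delta_j$ is bounded below by a positive constant whenever $j$ is large, $j\le K_n$ and $j\le m_j\le Cj$. Still conditioning on $\mathcal F_j$, put

$$f=\mathbb P[N_j=1\mid V_j]=(1-V_j)^{m_j},\qquad g=\mathbb P[N_j=1\mid S]=\mathbb P[N_j=1\mid S,V_j].$$

Pinsker's inequality gives $\mathbb E|f-g|\le(I(S;N_j\mid V_j)/2)^{1/2}$. Making $S$ and $V_j$ independent given $N_j$ changes this expectation by at most $(I(S;V_j\mid N_j)/2)^{1/2}$, again by Pinsker's inequality. Under the modified law, the event $\{N_j=1\}$ alone contributes at least $\inf_{a\in[0,1]}\mathbb E[f|f-a|]$. Thus

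$$\sqrt{\Delta_j}\ge\inf_{a\in[0,1]}\mathbb E[f|f-a|].$$

If $j\to\infty$ and $m_j/j\to\kappa\in[1,C]$, then $f$ converges in law to $\exp(-\kappa\Gamma/\alpha)$, where $\Gamma\sim\text{Gamma}(1-\alpha,1)$. This limit is positive and nondegenerate, so the claim follows by compactness.

Finally, $K_n/n^\alpha$ converges almost surely to a positive limit [20, §3.3]. Choose $c_1>0$ so that $J=\lceil c_1n^\alpha\rceil$ satisfies $\mathbb P[K_n\ge4J]\ge\frac34$ for large $n$. Also,

$$\mathbb ER_J\le n\prod_{i<J}\frac{\theta+i\alpha}{\theta+1+(i-1)\alpha}=O(nJ^{1-1/\alpha})=O(J),$$

so $\mathbb P[R_J\le CJ]\ge\frac34$ for a suitable $C$. On both events, every $j\in[J,2J]$ satisfies $j\le K_n-j\le m_j\le Cj$. The claim and (12) give $H(S_n)-I_n\ge cJ$. □

## C Analysis of Gaussian mixture models

*Proof of Theorem 3.* We may assume $R\ge1$; constants may depend on $R$. Let $m_\ell=\int x^\ell\,d\mathbf P$, and let $\mathrm{He}_\ell$ be the monic Hermite polynomial. For $Y\sim\mathcal N(x,1)$ with $|x|\le R$,

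$$\mathbb E\,\mathrm{He}_\ell(Y)=x^\ell,\qquad\mathbb E\,\mathrm{He}_\ell(Y)^2=\sum_{j\le\ell}\binom\ell j^2j!\,x^{2(\ell-j)}\le\ell!\,(R+1)^{2\ell}.\tag{13}$$

The future observations therefore determine all moments, and hence $\mathbf P$. The lower bound on memory follows as in (5).

**A discrete latent variable.** Put $B=R+1$. Given $(X,Y)$, define $Z=(i,k)$ by $i=\lfloor Y\rfloor$ and $k\sim\text{Poisson}((X+B)(Y-i))$. With $\varphi$ the standard normal density, the joint density of $(Y,k)$ given $X=x$ is

$$\frac{\varphi(y)e^{-B(y-i)}(y-i)^k}{k!}\;f_{ik}(x),\qquad f_{ik}(x)=e^{ix-x^2/2}(x+B)^k,\qquad y\in[i,i+1).$$

Here $i$ is an integer index. The factorization shows that $Y$ can be drawn from $Z$ by a fixed kernel, so it suffices to sample $\mathbf Z$. Given $\mathbf P$, its terms are i.i.d. with probabilities

$$q_{\mathbf P}(i,k)=c_{ik}\int f_{ik}\,d\mathbf P,\qquad0<c_{ik}\le e^{-i^2/2+|i|}/k!,$$

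where $c_{ik}$ is the integral over $[i,i+1)$ of the factor multiplying $f_{ik}(x)$.

Enumerate the pairs in increasing order of $i^2+k$. There are $O(t^{3/2})$ pairs with $i^2+k\le t$, and $i^2+k$ has exponential tails uniformly in $\mathbf P$. For recursive coin-flipping in this order, $\mathbb EL_n=O(\log^{3/2}n)$, so $\Lambda_n=o(d_n^2)$. Theorem 1 gives an exact sampler of $\mathbf Y$ with

$$H(S_n)\le I(\mathbf Z_n;\mathbf P)+o(d_n^2).\tag{14}$$

**Comparing the two informations.** Let $f_{ik,\ell}$ be the coefficient of $x^\ell$ in $f_{ik}$. For $\ell\ge1$, Cauchy's estimate on the circle of radius $\sqrt\ell$ gives $|f_{ik,\ell}|\le\ell^{-\ell/2}e^{|i|\sqrt\ell+\ell/2}(\sqrt\ell+B)^k$. Consequently, for some $C_1\ge1$,

$$\begin{aligned}
\sum_{i,k}c_{ik}e^{R|i|+R^2/2}f_{ik,\ell}^2
&\le\ell^{-\ell}e^{\ell+R^2/2+(\sqrt\ell+B)^2}\sum_ie^{-i^2/2+|i|(B+2\sqrt\ell)}\\
&\le C_1^{2\ell}\ell^{-\ell}.
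\end{aligned}$$

On $[-R,R]$ we have $f_{ik}\ge e^{-R|i|-R^2/2}$. Expanding $f_{ik}$ and applying Minkowski's inequality gives

$$\chi^2(q_{\mathbf P}\|q_{\mathbf P'})^{1/2}\le\sum_{\ell\ge1}C_1^\ell\ell^{-\ell/2}|m_\ell-m'_\ell|.$$

Set $\epsilon_\ell=n^{-1/2}\ell^{\ell/2}(2C_1)^{-\ell}$, let $Q_\ell$ be the integer nearest to $m_\ell/\epsilon_\ell$, and write $Q=(Q_\ell)_{\ell\ge1}$. For large $n$, convexity of $\ell\log\ell$ shows that $\epsilon_\ell\le2R^\ell$ holds exactly on an initial segment $\ell\le D$, with $D\sim d_n$. For $\ell>D$ we have $Q_\ell=0$.

Two measures with the same $Q$ satisfy $\mathrm{KL}(q_{\mathbf P}\|q_{\mathbf P'})\le\chi^2(q_{\mathbf P}\|q_{\mathbf P'})\le1/n$. Hence $I(\mathbf Z_n;\mathbf P\mid Q)\le1$.

By (13), the sample mean of $\mathrm{He}_\ell(Y_t)$ estimates $m_\ell$ with expected error at most $(2C_1B)^\ell\epsilon_\ell$. Thus $H(Q_\ell\mid\mathbf Y_n)=O(\ell)$, and $H(Q\mid\mathbf Y_n)=O(D^2)$. Together these bounds give

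$$H(Q)-O(D^2)\le I(\mathbf Y_n;\mathbf P)\le I(\mathbf Z_n;\mathbf P)\le H(Q)+1.\tag{15}$$

With (14), this proves the upper bound on memory.

**Evaluating the information.** Since $D\log D\sim\log n$,

$$\sum_{\ell\le D}\log\frac1{\epsilon_\ell}=\frac D2\log n-\frac{D^2}4\log D+O(D^2)=\Big(\frac14+o(1)\Big)d_n\log n.\tag{16}$$

For $\ell\le D$, the variable $Q_\ell$ takes $O(R^\ell/\epsilon_\ell)$ values. Hence (15) and (16) prove (1).

For the equality, let the atoms have density at most $\beta$, and list the weights in decreasing order. Condition on the weights and on $(\Omega_j)_{j>D}$. The polynomial map $(\Omega_1,\dots,\Omega_D)\mapsto(m_1,\dots,m_D)$ has absolute Jacobian

$$\mathcal J=D!\prod_{j\le D}P_j\prod_{i<j\le D}|\Omega_i-\Omega_j|.$$

By Bézout's theorem, each point has at most $D!$ preimages with $\mathcal J\ne0$. The area formula gives, for each value $q$,

$$\mathbb E[\mathcal J\,\mathbf 1\{Q=q\}]\le\beta^DD!\prod_{\ell\le D}\epsilon_\ell.$$

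Divide by $\mathbb P[Q=q]$, take logarithms, apply Jensen's inequality, and average over $q$. The bounded density ensures that $\mathbb E\log|\Omega_1-\Omega_2|$ is finite. The conditional entropy of $Q$ is therefore at least

$$\sum_{\ell\le D}\log\frac1{\epsilon_\ell}-\sum_{j\le D}\log\frac1{P_j}-O_\beta(D^2).$$

By assumption, the second sum is almost surely $o(D^2\log D)=o(d_n\log n)$. Conditional entropies are nonnegative, so Fatou's lemma and (16) give $H(Q)\ge(\frac14-o(1))d_n\log n$. Equality in (1) follows from (15). □
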